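# A Maximum Principle for Nonsmooth Flows with Variations That Cannot Be Summed

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The classical proof of the maximum principle [12] collects the variations of a reference trajectory into a convex cone, and separates this cone from a cone tangent to the target. Convexity requires that variations can be summed. Variations based at different times can be performed in succession, but two variations based at the same time compete for the same small interval. Krener's high-order principle [9] avoids the conflict by using variations that can be moved to nearby times, and Bianchini and Stefani [5] identified a class of summable variations. Bianchini and Kawski [4] showed that the difficulty is real: even for analytic systems, the vectors produced by variations may form a nonconvex cone.

Sussmann [13, Theorem 6.1] proved a principle that combines high-order variations with nonsmooth, possibly set-valued flows. The derivative of the flow is replaced by a *multidifferential*, which is a family of compact sets $\mathbf L_{t,s}$ of linear maps. The conclusion is that one adjoint vector $\zeta$ satisfies $\zeta(t)w\ge 0$ for all the given variational vectors $(t,w)$. Summability enters as a hypothesis, called $\mathcal R$-compatibility. Later work has introduced other generalized differentials [11, 14, 15], shown that large classes of high-order variations are summable in the generalized sense [16], and obtained bracket conditions for nonsmooth systems [1]. These results, too, produce a common adjoint vector for variations that can be combined.

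Our purpose is to determine what is true for multidifferentiable flows when only one variation can be used at each time. Let $U_t$ be the set of vectors available at time $t$, scaled to have norm at most $1$. We call

$$\delta(t)=\sup_{w\in U_t}\max\{0,-\zeta(t)w\}\tag{1.1}$$

the *defect* of $\zeta$ at $t$. The usual conclusion is that $\delta\equiv0$. The following examples, analyzed in Section 6, show how it can fail.

**Example 1.1** Let $\alpha_1\ge\alpha_2\ge\dots>0$ have sum $\Sigma\le1$. Put $t_1=\Sigma$, $t_{i+1}=t_i+2\alpha_i$, $b=3\Sigma$, and
$$h(t)=\sum_{t_i>t}2^{-i},\qquad h_1(t)=\sum_{t_i>t}2^{-i}\alpha_i .$$
Maximize $y(b)$ over the trajectories of
$$\dot s=u,\qquad \dot x=2h(t)|s|u,\qquad \dot y=2h_1(t)su-\bigl|x-h(t)s|s|\bigr|,\qquad |u|\le1,$$
that start from the origin at time $0$. The control $u\equiv0$ is optimal, but every adjoint vector has defect at least $\alpha_i/\sqrt2$ at every $t_i$.

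**Example 1.2** Let $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ be arbitrary. On the time set $\{1,2,\dots,\infty\}$, let the flow map from $s$ to any later time be $(x,y)\mapsto(0,y-\alpha_s|x|)$. At each finite time $i$, allow a translation along one of the two vectors $\frac12(\pm1,\alpha_i)$. Starting from the origin, the terminal value of $y$ cannot be made positive. Yet every adjoint vector for this maximization problem has defect at least $\alpha_i/2$ at time $i$.

So infinitely many defects may be unavoidable, even for a Lipschitz system with a free endpoint. We prove that their size is governed by one quantity attached to the multidifferential, its *spread* $\Omega(k)$. This is the largest sum of $k$ successive increments of the difference of two transition matrices selected from $\mathbf L$.

Suppose that the state spaces have dimension at most $n$, that the terminal one has dimension $d$, and that $\Omega(1)<\infty$. Keep the hypotheses of [13, Theorem 6.1], except for summability at equal times. Theorem 5.1 then gives one adjoint vector, and a set $E$ of fewer than $d$ times, such that

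$$\delta(\tau_1)+\dots+\delta(\tau_k)\le134\,nd\;\Omega(k)\tag{1.2}$$

for every $k$ and all distinct $\tau_1,\dots,\tau_k\notin E$. Variations that can be summed with all the others satisfy their inequalities exactly, so Sussmann's theorem is a special case. Moreover:

(I) For Lipschitz control systems, the defects of all continuously parametrized local variations, of all orders, form a summable family. Their sum outside $E$ is bounded by a multiple of the integral of the diameter of the Clarke generalized Jacobian along the trajectory.

(II) If $\Omega(k)=o(k)$, only countably many times have a nonzero defect. If $\Omega(k)=O(k^{1-\alpha})$, the $k$-th largest defect is $O(k^{-\alpha})$.

(III) Apart from its constant, (1.2) cannot be improved for any growth rate of $\Omega$. In Example 1.2 the reverse inequality holds, with constant $1/8$, for all $k$ at once.

When the multidifferential is single-valued, $\Omega$ vanishes. That degenerate case is a nonlinear relative of the colorful Helly theorem of Kalai and Meshulam [8], and needs only a small part of our argument. Our subject is the set-valued case, where no finite exceptional set will do. We do not claim the result for the other differentiation theories of [11, 14, 15].

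The proof first pretends that the variations can be summed, and moves the endpoint in a prescribed direction by a descent method. It then rounds the resulting parameters so that only one variation is used at each time. The rounding must depend continuously on the direction, so that Brouwer's theorem applies, and its error must be controlled by $\Omega$ independently of the number of times involved. We obtain it by applying a theorem of Bárány and Grinberg [3] on each dyadic scale, and gluing the results by the time-splitting device of Antosiewicz and Cellina [2]. The spread is modeled on Chanturiya's modulus of variation [6], and Lemma 4.1 is a general position argument in the spirit of Ostrand [10].

## 2 Multidifferentials of flows

We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The symbols $|\cdot|$ and $|\cdot|_1$ denote the Euclidean and $\ell^1$ norms. Covectors are identified with vectors, and $zv$ is their pairing. We first recall the notions of [13] in the form that we need.

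A set-valued map $G$ on a compact set is *regular* if its graph is compact and there are continuous maps $G^j$ such that the largest distance from a point of $\operatorname{Graph}G^j$ to $\operatorname{Graph}G$ tends to $0$.

Let $D=\mathbb R^k_+\times\mathbb R^\nu$, where $k=0$ is allowed, and let $D_\rho=\{x\in D:|x|\le\rho\}$. A nonempty compact set $\mathbf M$ of linear maps is a *multidifferential* of a set-valued map $F$ at $(0,0)$ along $D$ if, for every neighborhood $\mathbf M'$ of $\mathbf M$, there is a function $\theta$ with $\theta(0+)=0$ and the following property. For all small $\rho>0$ there are a regular map $G$ and a $C^1$ map $H$ on $D_\rho$ such that
$$\operatorname{Graph}G\subseteq\operatorname{Graph}F,\qquad H(0)=0,\qquad DH(D_\rho)\subseteq\mathbf M',$$
and $|y-H(x)|\le\rho\,\theta(\rho)$ whenever $y\in G(x)$.

A *flow* consists of a totally ordered set $T$, with minimum $a$ and maximum $b$, of $C^1$ manifolds $X_t$, and of set-valued maps $F_{t,s}$ from $X_s$ to $X_t$, for $s\preceq t$, such that $F_{t,t}=\mathrm{id}$ and $F_{t,s}\circ F_{s,r}=F_{t,r}$. A *trajectory* $\xi$ satisfies $\xi(t)\in F_{t,s}(\xi(s))$. We fix a flow, a trajectory, and for each $t$ a chart of $X_t$ centered at $\xi(t)$. Thus $\xi(t)=0\in\mathbb R^{n_t}$, and everything is read in these charts. We write $d=n_b$.

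A *multidifferential of the flow along* $\xi$ is a family $\mathbf L$ of multidifferentials $\mathbf L_{t,s}$ of the maps $F_{t,s}$, along $\mathbb R^{n_s}$, such that
$$\mathbf L_{t,t}=\{\mathrm{id}\},\qquad \mathbf L_{t,s}\circ\mathbf L_{s,r}=\mathbf L_{t,r}.$$
A *compatible selection* is a family $L_{t,s}\in\mathbf L_{t,s}$ with $L_{t,s}L_{s,r}=L_{t,r}$. The set $\mathrm{Sel}$ of compatible selections is compact in the product topology.

Every compatible selection on a finite subset of $T$ extends to $T$ (cf. [13, Theorem 4.1]). Indeed, the composition law lets us add one time after another, and the finite intersection property does the rest.

Now let $N\subseteq T$, and suppose that $n_t\le n$ for $t\in N\cup\{b\}$. For these $t$ we regard $\mathbb R^{n_t}$ as a coordinate subspace of $\mathbb R^n$, and extend $L_{b,t}$ by zero on its orthogonal complement. The *spread* of $\mathbf L$ over $N$ is defined by $\Omega(0)=0$ and

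$$\Omega(k)=\sup\sum_{i=1}^k\|B_{s_i'}-B_{s_i}\|,\qquad B_t=L_{b,t}-L'_{b,t}.\tag{2.3}$$

The supremum is over all $L,L'\in\mathrm{Sel}$ and all $s_1\preceq s_1'\preceq s_2\preceq\dots\preceq s_k'$ in $N\cup\{b\}$. Since $B_b=0$, we have

$$\operatorname{diam}\mathbf L_{b,t}\le\Omega(1)\qquad(t\in N).\tag{2.4}$$

Assume that $\Omega(1)<\infty$. The function $\Omega$ is nondecreasing, and dropping the smallest term in (2.3) shows that $\Omega(k)/k$ is nonincreasing. Hence $\Omega(l)\le l\,\Omega(1)$, and $\Omega(l)\le(1+l/k)\Omega(k)$ for $k\ge1$. The least concave majorant $\hat\Omega$ of $\Omega$ on the nonnegative integers is therefore finite and nondecreasing, and

$$\hat\Omega(0)=0,\qquad\hat\Omega(1)=\Omega(1),\qquad\Omega\le\hat\Omega\le2\Omega.\tag{2.5}$$

## 3 Point variations that cannot be summed

A *point variation* at time $t$ is a set-valued map $V$ from $\mathbb R^k_+\times X_t$ to $X_t$, defined near $(0,\xi(t))$, with $V(0,x)=\{x\}$. We say that its parameters *have the vectors* $v_1,\dots,v_k$ if the singleton consisting of the map $(u,x)\mapsto x+\sum u_iv_i$ is a multidifferential of $V$ at $(0,0)$ along $\mathbb R^k_+\times\mathbb R^{n_t}$. These are the nicely multidifferentiable variations of [13].

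Point variations $V_1,\dots,V_l$ at times $s_1\prec\dots\prec s_l$ define the endpoint map
$$\mathcal E(u^1,\dots,u^l)=\bigl(F_{b,s_l}\circ V_l(u^l,\cdot)\circ\dots\circ F_{s_2,s_1}\circ V_1(u^1,\cdot)\circ F_{s_1,a}\bigr)(\xi(a)).$$

Let $W$ and $U$ be sets of pairs $(t,v)$ with $t\in T$ and $v\in\mathbb R^{n_t}$. The members of $W$ are the vectors that can be summed with all others, and those of $U$ are the vectors that exclude one another at equal times. We normalize by requiring $|w|\le1$ for $(t,w)\in U$, which only involves rescaling parameters. Put
$$U_t=\{w:(t,w)\in U\},\qquad N=\{t:U_t\ne\emptyset\}.$$

Given finite sets $W_0\subseteq W$ and $U_0\subseteq U$, let $J$ be their disjoint union. We call $u\in\mathbb R^J_+$ *sparse* if, for each $t$, at most one of its coordinates indexed by the pairs $(t,w)\in U_0$ is nonzero.

**Definition 3.1** Let $\mathcal R\subseteq X_b$. The pair $(W,U)$ is *$\mathcal R$-admissible* if, for every nonempty $J$ as above, there are nicely multidifferentiable point variations at finitely many distinct times such that:

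(i) each $(t,v)\in J$ is assigned its own parameter of the variation at time $t$, and this parameter has the vector $v$;

(ii) when the unassigned parameters are set equal to zero, $\mathcal E(u)\subseteq\mathcal R$ for all sufficiently small *sparse* $u\in\mathbb R_+^J$.

If $W$ is $\mathcal R$-compatible in the sense of [13], then $(W,\emptyset)$ is $\mathcal R$-admissible. For vectors in $U$, condition (ii) asks nothing about the effect of two variations at the same time.

For $L\in\mathrm{Sel}$, define $A^L:\mathbb R^J\to\mathbb R^d$ by $A^Le_{(t,v)}=L_{b,t}v$. Linear maps on $\mathbb R^J$ are given the operator norm associated with $|\cdot|_1$. The following form of the chain rule is all that we need.

**Lemma 3.2** *Let $\mathcal E$ be as in Definition 3.1, let $R,\eta>0$, and let $P=\{u\in\mathbb R^J_+:|u|_1\le R\}$. For every sufficiently small $\varepsilon>0$ there are a $C^1$ map $H:P\to\mathbb R^d$ and continuous maps $G^j:P\to\mathbb R^d$ such that:*

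(i) *$H(0)=0$, and for each $u\in P$ there is an $L\in\mathrm{Sel}$ with $\|DH(u)-A^L\|\le\eta$;*

(ii) *$|G^j-H|\le\eta$ on $P$;*

(iii) *if $u_j\to u$ and $G^j(u_j)\to y$ along a subsequence, then $\varepsilon y\in\mathcal E(\varepsilon u)$.*

*Proof.* The endpoint map is built from finitely many stages $x_l\in\Phi_l(u^l,x_{l-1})$, $l=1,\dots,s$, with $x_0=0$. Each stage is a variation or a flow map, and in the second case $u^l$ is absent. Let $\mathbf M_l$ be its given multidifferential. Choose $\beta\ge1$ bounding the norms of all linear maps within distance $1$ of some $\mathbf M_l$. Define
$$R_0=0,\qquad R_l=\beta(R+R_{l-1})+1,\qquad R'=R+R_s .$$

Let $0<\eta'\le1$. Apply the definition of a multidifferential with $\rho=\varepsilon R'$, and dilate source and target by $1/\varepsilon$. For small $\varepsilon$ we obtain regular maps $G_l$ and $C^1$ maps $H_l$, on the corresponding sets $D_{R'}$, with these properties: $H_l(0)=0$, the derivative $DH_l$ is within $\eta'$ of $\mathbf M_l$, the values of $G_l$ are within $\eta'/2$ of those of $H_l$, and $\varepsilon G_l(x)\subseteq\Phi_l(\varepsilon x)$. Since $H_l$ is $\beta$-Lipschitz, the continuous approximations $G_l^j$ of $G_l$ satisfy $|G^j_l-H_l|\le\eta'$ for large $j$. We discard the other $j$.

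Define $H$ by composing the $H_l$, and $G^j$ by composing the $G_l^j$. The $l$-th intermediate point has norm at most $R_l$, so the compositions are defined on $P$. They differ by at most $\eta'(1+\beta+\dots+\beta^{s-1})$.

The derivative $DH$ is a fixed polynomial in the entries of the $DH_l$. Replacing each $DH_l$ by a nearest member of $\mathbf M_l$ changes it by $O(\eta')$. The result is a map $A^L$, because compatible selections on finite sets extend to $T$. Thus (i) and (ii) hold if $\eta'$ is small.

For (iii), pass to a subsequence along which all intermediate points converge. At each stage the limit belongs to the compact graph of $G_l$. ∎

## 4 Two selection lemmas

In this section $\Omega$ is the spread over $N$, and $\Omega(1)<\infty$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, where $d\ge1$. Fix $\gamma>0$ and a finite set $U_0\subseteq U$. Let $t_1\prec\dots\prec t_m$ be the times occurring in $U_0$, and let $\Gamma_i=\{w:(t_i,w)\in U_0\}$. We index coordinates by $(i,w)$, and put
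$$g_{iw}(z)=-\max_{M\in\mathbf L_{b,t_i}}zMw .$$

The first lemma chooses, at each time, either one vector or an additional option $*$. The option $*$ will mean that this time is handled by rounding.

**Lemma 4.1** *Let $q\ge1$, and let $\Lambda\subseteq\mathbb S$ be a compact subset of a $q$-dimensional subspace. There are continuous functions $\chi_{i\alpha}:\mathbb S\to[0,1]$, for $\alpha\in\Gamma_i\cup\{*\}$, such that:*

(i) *for each $i$ and $z$, at most one $\chi_{i\alpha}(z)$ is nonzero;*

(ii) *if $\chi_{iw}(z)>0$ then $g_{iw}(z)>\gamma/2$, and if $\chi_{i*}(z)>0$ then $g_{iw}(z)<\gamma$ for all $w\in\Gamma_i$;*

(iii) *if $z\in\Lambda$, then for all but at most $q-1$ indices $i$, some $\chi_{i\alpha}(z)$ equals $1$.*

*Proof.* Put $g_{i*}=0$ and $s_{i\alpha}=g_{i\alpha}+c_{i\alpha}$. The constants $c_{i\alpha}$ are to be chosen in the nonempty open set defined by $\gamma/2<c_{i*}-c_{iw}<\gamma$.

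Fix $q$ indices $i$, and two distinct options $\alpha_i,\beta_i$ for each. If some $z\in\Lambda$ satisfies $s_{i\alpha_i}(z)=s_{i\beta_i}(z)$ for all these $i$, then the vector $(c_{i\alpha_i}-c_{i\beta_i})_i\in\mathbb R^q$ lies in a fixed Lipschitz image of a $(q-1)$-sphere. This image is a null set. We can therefore choose the constants so that no $z\in\Lambda$ has ties at $q$ different indices.

Let
$$\mu_{i\alpha}=\Bigl(s_{i\alpha}-\max_{\beta\ne\alpha}s_{i\beta}\Bigr)^+,\qquad \mu_i=\sum_\alpha\mu_{i\alpha}.$$
Every sum of $q$ of the $\mu_i$ is positive on $\Lambda$. By compactness there is a $\theta>0$ such that, at each point of $\Lambda$, at most $q-1$ of the $\mu_i$ are smaller than $\theta$. Take $\chi_{i\alpha}=\min(1,\mu_{i\alpha}/\theta)$. ∎

The rounding is based on the following result of Bárány and Grinberg [3], whose short proof we recall.

**Proposition 4.2** *Let $Z_1,\dots,Z_k$ be finite subsets of the ball of radius $\rho$ in a normed space of dimension $\nu$, and let $y_i\in\operatorname{conv}Z_i$. There are $y_i'\in Z_i$ such that $\|\sum_{i\le l}(y_i'-y_i)\|\le2\nu\rho$ for every $l$.*

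*Proof.* Represent $y_i$ as the barycenter of a probability measure on $Z_i$. We modify these measures in stages $l=1,\dots,k$.

At stage $l$, suppose that more than $\nu$ of the first $l$ measures are not point masses. Counting dimensions gives a nonzero perturbation of these measures, within their supports, that preserves each total mass and the sum of the barycenters. Follow it until a weight vanishes, and repeat as long as possible.

After stage $l$, all but at most $\nu$ of the first $l$ measures are point masses, and their barycenters add up to $y_1+\dots+y_l$. Supports never grow. It therefore suffices to take $y_i'$ in the final support of the $i$-th measure. ∎

Put $\omega(k)=\hat\Omega(k)+\gamma k$. For $p\in\mathbb R_+^{U_0}$, let $\bar p_i=\sum_wp_{iw}$ and
$$\|p\|_\omega=\int_0^\infty\omega\bigl(\#\{i:\bar p_i>s\}\bigr)\,ds,\qquad \mathcal P=\{p\in\mathbb R_+^{U_0}:\|p\|_\omega\le1\}.$$
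Since $\omega$ is concave and increasing, $\|p\|_\omega$ is the maximum, over all permutations $\sigma$, of $\sum_k(\omega(k)-\omega(k-1))\bar p_{\sigma(k)}$. Consequently $\mathcal P$ is compact and convex, and it is preserved when a coordinate is replaced by zero. Also $\bar p_i\le1/\omega(1)$ on $\mathcal P$.

For $z\in\mathbb S$, define a seminorm on $\mathbb R^{U_0}$ by
$$[x]_z=\max_{L\in\mathrm{Sel}}\Bigl|\sum_{i,w}x_{iw}\,zL_{b,t_i}w\Bigr| .$$
It is jointly continuous in $z$ and $x$.

**Lemma 4.3** *Let $p:\mathbb S\to\mathcal P$ be continuous, and suppose that*

$$|zMw|\le\omega(1)\quad\text{whenever }p_{iw}(z)>0\text{ and }M\in\mathbf L_{b,t_i}.\tag{4.6}$$

*Then there is a continuous map $r:\mathbb S\to\mathbb R_+^{U_0}$ such that, for every $z$:*

(i) *$r(z)$ is sparse, its coordinates are at most $1/\omega(1)$, and $r_{iw}(z)>0$ implies $p_{iw}(z)>0$;*

(ii) *$[r(z)-p(z)]_z\le67\,nd$.*

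*Proof.* We first round at a single point $z$, writing $p=p(z)$. Fix $L^0\in\mathrm{Sel}$ and put
$$y_{iw}=\bigl(w,\ zL^0_{b,t_i}w/\omega(1)\bigr)\in\mathbb R^n\times\mathbb R .$$
Give this space the norm $\max(|x'|,|x''|)$. By (4.6), $\|y_{iw}\|\le1$ whenever $p_{iw}>0$.

For $l\in\mathbb Z$, let $I_l=\{i:2^{l-1}<\bar p_i\le2^l\}$. Apply Proposition 4.2 on each $I_l$ separately, to the sets $\{\bar p_iy_{iw}:p_{iw}>0\}$ and the points $\sum_wp_{iw}y_{iw}$. This selects a vector $w_i$ with $p_{iw_i}>0$ whenever $\bar p_i>0$. Let $r_{iw_i}=\bar p_i$, and let all other coordinates of $r$ vanish. Write
$$(x_i',x_i'')=\sum_w(r_{iw}-p_{iw})y_{iw}.$$
The sum of these vectors over any run of consecutive members of $I_l$ has norm at most $4(n+1)2^l$.

Let $I$ be an interval of indices, and suppose that $I\cap I_l=\{i_1<\dots<i_k\}$ is nonempty. Take $L\in\mathrm{Sel}$, and put $B_t=L_{b,t}-L^0_{b,t}$. Let $\tau_h=t_{i_h}$ for $h\le k$, and $\tau_{k+1}=b$. Since $B_b=0$, summation by parts gives
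$$\sum_{i\in I\cap I_l}\sum_w(r_{iw}-p_{iw})\,zL_{b,t_i}w=\omega(1)\sum_{h=1}^kx''_{i_h}+z\sum_{h=1}^k(B_{\tau_h}-B_{\tau_{h+1}})(x'_{i_1}+\dots+x'_{i_h}).$$
The absolute value of the right-hand side is at most
$$4(n+1)2^l\bigl(\omega(1)+\Omega(k)\bigr)\le8(n+1)2^l\,\omega(\#I_l).$$
For $2^{l-2}<s<2^{l-1}$, the integrand defining $\|p\|_\omega$ is at least $\omega(\#I_l)$. Hence $\sum_l2^l\omega(\#I_l)\le4$. Writing $\mathbf 1_I$ for restriction to the indices in $I$, we conclude that
$$[\mathbf 1_I(r-p)]_z\le32(n+1)\quad\text{for every interval }I .$$

By continuity, the same $r$ works at all $z'$ near $z$, in the sense that it satisfies (i) there and

$$[\mathbf 1_I(r-p(z'))]_{z'}\le32(n+1)+1\quad\text{for every interval }I.\tag{4.7}$$

The sphere has covering dimension $d-1$. There is thus a finite continuous partition of unity $\beta_1,\beta_2,\dots$, with at most $d$ members nonzero at any point, and there are constant vectors $r^\alpha$ that satisfy (i) and (4.7) wherever $\beta_\alpha>0$.

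Divide $[0,m]$ into consecutive intervals of lengths $m\beta_1(z),m\beta_2(z),\dots$. Let $\lambda_{i\alpha}(z)$ be the length of the intersection of the $\alpha$-th interval with $[i-1,i]$, and define
$$r_{iw}(z)=\sum_\alpha\bigl(2\lambda_{i\alpha}(z)-1\bigr)^+\,r^\alpha_{iw}.$$
This is continuous. Since $\sum_\alpha\lambda_{i\alpha}=1$, at most one coefficient is nonzero for each $i$, and for that coefficient $\beta_\alpha(z)>0$. This proves (i).

For fixed $z$, the sets $\{i:\lambda_{i\alpha}(z)=1\}$ are intervals, at most $d$ of which are nonempty. On each of them $r(z)$ agrees with $r^\alpha$, so (4.7) applies. At most $d-1$ indices remain, and by (i) and (4.6) each contributes at most $2$. Therefore
$$[r(z)-p(z)]_z\le d\bigl(32(n+1)+1\bigr)+2(d-1)\le67\,nd .\qquad∎$$

## 5 The maximum principle

A closed convex cone $C\subseteq\mathbb R^d$ is an *approximating cone* for $S\subseteq X_b$ at $\xi(b)$ if there is a continuous map $\varphi$, from a neighborhood of $0$ in $C$ into $S$, such that $\varphi(v)=v+o(|v|)$.

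A *multiplier* for $(W,C)$ is a pair $(z,L)\in\mathbb S\times\mathrm{Sel}$ such that the adjoint vector $\zeta(t)=zL_{b,t}$ satisfies

$$zv\le0\quad(v\in C),\qquad\qquad\zeta(t)v\ge0\quad((t,v)\in W).\tag{5.8}$$

**Theorem 5.1** *Let $\mathbf L$ be a multidifferential of a flow along a trajectory $\xi$, and let $(W,U)$ be $\mathcal R$-admissible. Suppose that $\dim X_t\le n$ for $t\in N\cup\{b\}$, that $d=\dim X_b\ge1$, and that the spread over $N$ satisfies $\Omega(1)<\infty$. Assume one of the following:*

(A) *$C$ is an approximating cone for $S$ at $\xi(b)$, it is not a linear subspace, and some neighborhood of $\xi(b)$ contains no other point of $\mathcal R\cap S$;*

(B) *$C=\{0\}$, and $\xi(b)$ is not an interior point of $\mathcal R$.*

*Let $q\ge1$ be such that the covectors $z$ of all multipliers for $(W,C)$ lie in a subspace of dimension $q$. (One can always take $q=d-\dim(C\cap-C)$.)*

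*Then there are a multiplier $(z,L)$ and a set $E\subseteq N$ with at most $q-1$ elements such that the defects (1.1) of $\zeta(t)=zL_{b,t}$ satisfy*

$$\sum_{t\in Q}\delta(t)\le134\,nd\;\Omega(\#Q)\qquad\text{for every finite }Q\subseteq N\setminus E.\tag{5.9}$$

*In addition,*

$$\max_{M\in\mathbf L_{b,t}}zMw\ge0\qquad\text{for all }(t,w)\in U\text{ with }t\notin E.\tag{5.10}$$

If $U=\emptyset$, then $N$ is empty, we can take $n=d$, and $\Omega=0$. Case (A) then gives [13, Theorem 6.1].

*Proof.* If $W$ and $U$ are both empty, we only need a unit covector that is nonpositive on $C$, and one exists because $C\neq\mathbb R^d$. We exclude this case.

Let $\mathcal M$ be the compact set of multipliers, and let $\Lambda$ be its projection on $\mathbb S$. We do not yet know that they are nonempty. Put $\kappa=67\,nd$, and let $\pi$ be the nearest-point projection onto $C$. Recall that $z\,\pi(z)=|\pi(z)|^2$, and that $\pi(z)=0$ exactly when $z\le0$ on $C$.

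*Step 1. Reduction to finitely many vectors.* Fix a finite $U_0\subseteq U$, nonempty if $U$ is, and $\gamma>0$. Use the notation of Section 4. We claim that there are $(z,L)\in\mathcal M$ and $E\subseteq N$, with $\#E\le q-1$, such that

$$g_{iw}(z)\le\gamma\quad\text{for }t_i\notin E,\ w\in\Gamma_i,\qquad\qquad\sum_{i\in I}(zL_{b,t_i}w_i)^-\le\kappa\,\omega(\#I).\tag{5.11}$$

The second inequality is required for every set $I$ of indices with $t_i\notin E$, and every choice of $w_i\in\Gamma_i$.

The claim implies the theorem. Indeed, the subsets of $N$ with at most $q-1$ elements form a compact subset of $\{0,1\}^N$. The triples $(z,L,E)$ satisfying (5.11) form a compact set, which shrinks as $U_0$ grows and $\gamma$ decreases. A triple common to all these sets satisfies (5.10) and, by (2.5), also (5.9).

From now on we suppose that the claim is false for some $U_0$ and $\gamma$.

*Step 2. A uniform inequality.* Take the functions $\chi_{i\alpha}$ of Lemma 4.1, and define a continuous function on $\mathbb S\times\mathrm{Sel}$ by
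$$\Theta(z,L)=\max_{p\in\mathcal P}\sum_{i,w}\chi_{i*}(z)\,(zL_{b,t_i}w)^-\,p_{iw}.$$

Suppose that $(z,L)\in\mathcal M$, that $\Theta(z,L)\le\kappa$, and that $\chi_{iw}(z)=0$ for all $i$ and $w\in\Gamma_i$. By Lemma 4.1(iii), the set $E=\{t_i:\chi_{i*}(z)\ne1\}$ has at most $q-1$ elements. Lemma 4.1(ii) gives the first inequality of (5.11). The second follows because the vector with entries $1/\omega(\#I)$ at the places $(i,w_i)$, $i\in I$, and zero elsewhere, belongs to $\mathcal P$. This contradicts our supposition.

Therefore, at each point of the compact set $\{\Theta\le\kappa\}$, one of the following open conditions holds: $\pi(z)\ne0$, or some $\chi_{iw}(z)$ is positive, or $zL_{b,t}v<0$ for some $(t,v)\in W$. We can thus find a finite $W_0\subseteq W$, with $W_0\cup U_0\neq\emptyset$, such that
$$\Pi(z,L)=|\pi(z)|^2+\frac\gamma2\sum_{i,w}\chi_{iw}(z)+\sum_{(t,v)\in W_0}\bigl((zL_{b,t}v)^-\bigr)^2$$
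is positive on $\{\Theta\le\kappa\}$. By compactness, there are $K,\sigma>0$ such that

$$\Theta+K\Pi\ge\kappa+\sigma\quad\text{on }\mathbb S\times\mathrm{Sel}.\tag{5.12}$$

Let $J$ and $\mathcal E$ correspond to $W_0,U_0$ as in Definition 3.1. Put
$$R=K\Bigl(1+\max_L\|A^L\|\Bigr)\#W_0+Km+\frac m{\omega(1)} .$$
Let $0<\eta\le\min(1,\gamma)$, and take $P$, $H$ and $G^j$ from Lemma 3.2. We shall choose $\eta$ small first, and then $\varepsilon$. All constants in the symbols $O(\eta)$ below are independent of $\eta$, $\varepsilon$, $j$, $z$ and $u$.

*Step 3. Descent without the sparsity constraint.* For $z\in\mathbb S$, $u\in P$ and $\iota\in J$, let
$$\ell_\iota(z,u)=\bigl(z\,DH(u)e_\iota\bigr)^-.$$
Let $\tilde p(z,u)$ be the unique maximizer over $\mathcal P$ of
$$p\longmapsto\sum_{i,w}\chi_{i*}(z)\,\ell_{iw}(z,u)\,p_{iw}-\eta|p|^2 .$$
It is continuous in $(z,u)$, being the projection onto $\mathcal P$ of a continuously varying point. Since $\mathcal P$ is preserved when a coordinate is replaced by zero,

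$$\tilde p_{iw}(z,u)>0\quad\Longrightarrow\quad\chi_{i*}(z)>0\ \text{ and }\ z\,DH(u)e_{iw}<0 .\tag{5.13}$$

Define a continuous map $f:\mathbb S\times P\to P$ by
$$f_\iota=K\ell_\iota\quad(\iota\in W_0),\qquad\qquad f_{iw}=K\chi_{iw}+\tilde p_{iw}.$$
Its values lie in $P$ by the choice of $R$.

Given $u$, choose $L$ as in Lemma 3.2(i). By Lemma 4.1(ii), we have $-z\,DH(u)e_{iw}\ge\gamma/2-\eta$ whenever $\chi_{iw}(z)>0$. By (5.13) and the definition of $\tilde p$,
$$-\sum_{i,w}\bigl(z\,DH(u)e_{iw}\bigr)\tilde p_{iw}=\sum_{i,w}\ell_{iw}\tilde p_{iw}\ge\Theta(z,L)-O(\eta).$$
The coordinates in $W_0$ contribute $K\sum\ell_\iota^2$ to $-z\,DH(u)f(z,u)$. Adding these three contributions and using (5.12), we obtain
$$z\,DH(u)f(z,u)\le-\kappa-\sigma+K|\pi(z)|^2+O(\eta).$$

Choose an integer $h$ so large that $DH$ varies by at most $\eta$ between points of $P$ at $\ell^1$ distance at most $R/h$. Define
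$$u^{(0)}=0,\qquad u^{(l+1)}=u^{(l)}+h^{-1}f(z,u^{(l)})\qquad(0\le l<h).$$
These points stay in $P$. The last one, which we call $\tilde u(z)$, is continuous in $z$ and satisfies

$$zH(\tilde u(z))\le-\kappa-\sigma+K|\pi(z)|^2+O(\eta).\tag{5.14}$$

Its $U_0$-coordinates are $K\chi_{iw}(z)+p_{iw}(z)$, where $p(z)$ is the average of the $\tilde p(z,u^{(l)})$, $0\le l<h$. In particular, $p$ is a continuous map into the convex set $\mathcal P$.

*Step 4. Rounding.* Suppose that $p_{iw}(z)>0$. By (5.13) and Lemma 3.2(i), some $M\in\mathbf L_{b,t_i}$ satisfies $zMw<\eta\le\gamma$. By (5.13) and Lemma 4.1(ii), some $M'\in\mathbf L_{b,t_i}$ satisfies $zM'w>-\gamma$. Since $\omega(1)=\Omega(1)+\gamma$, inequality (2.4) now gives (4.6).

Let $r$ be given by Lemma 4.3, and let $\hat u(z)$ be obtained from $\tilde u(z)$ by replacing $p(z)$ with $r(z)$. Then $\hat u$ is a continuous map into $P$.

Moreover, $\hat u(z)$ is sparse. If $\chi_{i*}(z)>0$, all the $\chi_{iw}(z)$ vanish, and at most one $r_{iw}(z)$ is nonzero. If $\chi_{i*}(z)=0$, all the $p_{iw}(z)$ and $r_{iw}(z)$ vanish, and at most one $\chi_{iw}(z)$ is nonzero.

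The mean value theorem, Lemma 3.2(i) and Lemma 4.3(ii) give
$$zH(\hat u(z))-zH(\tilde u(z))\le[r(z)-p(z)]_z+O(\eta)\le\kappa+O(\eta).$$
Together with (5.14), this yields

$$zH(\hat u(z))\le-\sigma+K|\pi(z)|^2+O(\eta).\tag{5.15}$$

*Step 5. The topological argument.* On the closed unit ball of $\mathbb R^d$, put $u(y)=|y|\,\hat u(y/|y|)$ and $u(0)=0$. This is a continuous map whose values are sparse points of $P$.

In case (A), fix $e\in C\setminus(-C)$, independently of $\eta$, and let
$$c(y)=K\pi(y)+\eta e,\qquad\psi(y)=\varepsilon^{-1}\varphi(\varepsilon c(y)).$$
The map $c$ takes values in $C$. It never vanishes, because $-e\notin C$, so it is bounded away from zero on the ball. For small $\varepsilon$, the map $\psi$ is therefore continuous, nowhere zero, and within $\eta$ of $c$. In case (B), let $\psi$ be any constant of norm at most $\eta$.

In both cases, (5.15) and Lemma 3.2(ii) imply that
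$$z\bigl(G^j(u(z))-\psi(z)\bigr)\le-\sigma+O(\eta)\qquad(z\in\mathbb S).$$
Fix $\eta$ so that the right-hand side is negative. By Brouwer's theorem there are points $y_j$ of the ball with $G^j(u(y_j))=\psi(y_j)$. If $y$ is a cluster point of the $y_j$, then Lemma 3.2(iii) and admissibility give, for small $\varepsilon$,
$$\varepsilon\psi(y)\in\mathcal E(\varepsilon u(y))\subseteq\mathcal R .$$

In case (A), this is a point of $\mathcal R\cap S$ different from $\xi(b)$, and it tends to $\xi(b)$ as $\varepsilon\to0$. In case (B), we have shown that $\mathcal R$ contains the ball of radius $\varepsilon\eta$ about $\xi(b)$. Either conclusion contradicts the hypothesis. This proves the claim, and hence the theorem. ∎

## 6 Applications

Minimization problems reduce to the separation hypothesis (A) in the usual way [13, Section 7], so we discuss only separation.

We begin with statement (II) of the introduction. By (5.9), among any $k$ times outside $E$ there is one whose defect is at most $134\,nd\,\Omega(k)/k$. If $\Omega(k)=o(k)$, only finitely many defects exceed any given positive number, so at most countably many are nonzero. The assertion about $\Omega(k)=O(k^{1-\alpha})$ follows from the same estimate.

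For instance, let $T$ be a compact real interval and let the dimension be constant. If the functions $t\mapsto L_{b,t}$, $L\in\mathrm{Sel}$, are equicontinuous, then $\Omega(k)=o(k)$. If they are uniformly Hölder continuous with exponent $\alpha\in(0,1]$, then $\Omega(k)=O(k^{1-\alpha})$.

Next consider a control system $\dot x=f(x,u,t)$ on $\mathbb R^n\times[a,b]$, whose class of admissible controls is closed under substitution on intervals. Assume that, for each admissible control, $f(x,u(t),t)$ is integrable in $t$ for fixed $x$, and is $\lambda(t)$-Lipschitz in $x$. Here $\lambda\in L^1$ does not depend on the control.

Let $(\xi,u_*)$ be a reference pair, and let $\mathcal R$ be the set reachable at time $b$ from $\xi(a)$. Write $\Phi^u_{t,s}$ for the flow of a control $u$, and $\Phi_{t,s}$ for that of $u_*$. Let $\mathbf J(t)$ be the Clarke generalized Jacobian [7] of $f(\cdot,u_*(t),t)$ at $\xi(t)$.

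Call $w$ a *local tangent vector* at $t$ if there are admissible controls $u_\varepsilon$, for small $\varepsilon\ge0$, with $u_0=u_*$ and the following properties:

(a) $u_\varepsilon=u_*$ outside an interval $I_\varepsilon\ni t$ whose length tends to $0$ with $\varepsilon$;

(b) the map $V(\varepsilon,x)=\Phi_{t,b}\circ\Phi^{u_\varepsilon}_{b,a}\circ\Phi_{a,t}(x)$ is continuous;

(c) $V(\varepsilon,\xi(t))=\xi(t)+\varepsilon w+o(\varepsilon)$.

No relation is imposed between $\varepsilon$ and the length of $I_\varepsilon$, so variations of every order are included. Nor do we require that the variation can be moved in time. Let $U_t$ consist of all local tangent vectors at $t$ of norm at most $1$.

**Theorem 6.1** *For such a system, assume* (A) *or* (B). *Then there are a solution of $-\dot\zeta(t)\in\zeta(t)\mathbf J(t)$, with $|\zeta(b)|=1$ and $\zeta(b)\le0$ on $C$, and a set $E$ of at most $n-1-\dim(C\cap-C)$ times, such that*

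$$\sum_{t\in[a,b]\setminus E}\delta(t)\le134\,n^2\exp\Bigl(\int_a^b\lambda\Bigr)\int_a^b\operatorname{diam}\mathbf J(t)\,dt .\tag{6.16}$$

*Proof.* Let $\mathbf L_{t,s}$ consist of the values at $t$ of the solutions of $\dot M\in\mathbf JM$, $M(s)=\mathrm{id}$. By Warga's theorem [17], in the form stated in [13, Section 7], this family is a multidifferential of $\Phi$ along $\xi$.

If $L\in\mathrm{Sel}$, the function $M(t)=L_{b,t}$ agrees on any finite set with a solution of $\dot M\in-M\mathbf J$, $M(b)=\mathrm{id}$. These solutions form a compact set in the uniform topology, so $M$ is itself a solution.

Take two such functions, with $\dot M=-MA$ and $\dot M'=-M'A'$, where $A,A'$ are selections of $\mathbf J$. Their difference satisfies $\dot B=-BA-M'(A-A')$ and $B(b)=0$. Thus $v(t)=\int_t^b\|\dot B\|$ satisfies
$$-\dot v\le\lambda v+\exp\Bigl(\int_t^b\lambda\Bigr)\operatorname{diam}\mathbf J .$$
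Gronwall's inequality gives
$$\Omega(k)\le\exp\Bigl(\int_a^b\lambda\Bigr)\int_a^b\operatorname{diam}\mathbf J\qquad\text{for all }k.$$

It remains to verify that $(\emptyset,U)$ is $\mathcal R$-admissible. By (a), the Lipschitz constant of $V(\varepsilon,\cdot)-\mathrm{id}$ is at most $\exp(2\int_{I_\varepsilon}\lambda)-1$, which tends to zero. Hence
$$V(\varepsilon,x)=x+\varepsilon w+o(\varepsilon+|x-\xi(t)|).$$
Given finitely many vectors $w_1,\dots,w_k$ at time $t$, compose the corresponding maps $V$, each with its own parameter. The composite is continuous, and differentiable at $(0,\xi(t))$. So it is a nicely multidifferentiable variation with vectors $w_1,\dots,w_k$.

For a sparse parameter, at most one factor at each time differs from the identity. If the parameter is also small, the intervals belonging to different times are disjoint. The endpoint is then reached by an admissible control, and Theorem 5.1 applies. ∎

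The same $\zeta$ satisfies the familiar conclusions. For each admissible $u$, needle variations make $f(\xi(t),u(t),t)-\dot\xi(t)$ a local tangent vector at almost every $t$. Since only countably many defects are nonzero, $\zeta(t)f(\xi(t),u(t),t)\ge\zeta(t)\dot\xi(t)$ almost everywhere.

Likewise, suppose that $w_j$ is a local tangent vector at $\tau_j\ne t$, and that $(\tau_j,w_j)\to(t,w)$. Then $\delta(\tau_j)\to0$, so $\zeta(t)w\ge0$. Thus variations that can be moved in time satisfy their inequalities without exception.

We now return to Example 1.1. Along trajectories from the origin we have $|s|\le3$. We may therefore truncate $s$ on the right-hand side, and take $\lambda$ to be an absolute constant. Put
$$X_0=0,\qquad X_i=\sum_{l\le i}2^{-l}s(t_l)|s(t_l)| .$$
Integration shows that $x-h(t)s|s|$ vanishes before $t_1$ and equals $X_i$ on $[t_i,t_{i+1})$. It follows that
$$y(b)=\sum_i\alpha_i|X_i-X_{i-1}|-\sum_i2\alpha_i|X_i|\le\sum_i(\alpha_{i+1}-\alpha_i)|X_i|\le0 .$$
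So $u_*\equiv0$ is optimal, and (A) holds with $S=\{y\ge s^2+x^2\}$ and $C=\{y\ge0\}$.

For small $\rho$, use the control $\pm1$ on $[t_i-\rho,t_i]$ and $\mp1$ on $(t_i,t_i+\rho]$, and put $\varepsilon=2^{-i}\rho^2$. The state at time $t_i+\rho$ is $\varepsilon(0,\pm1,\alpha_i-\rho)$. Hence both vectors $(0,\pm1,\alpha_i)$ are local tangent vectors at $t_i$.

The set $\mathbf J(t)$ consists of the matrices whose $(3,2)$ entry is in $[-1,1]$ and whose other entries vanish. Every normalized adjoint vector that satisfies the transversality condition therefore has the form $(0,\zeta_2(t),-1)$. Consequently $\delta(t_i)\ge\alpha_i/\sqrt2$, and
$$\sum_t\delta(t)\ge\frac{\Sigma}{\sqrt2}\ge\frac19\int_0^b\operatorname{diam}\mathbf J .$$
Here $E$ is empty. Thus (6.16) has the right order of magnitude, and summability cannot be replaced by any faster rate of decay.

In Example 1.2 we have $b=\infty$ and $\xi\equiv0$. Smoothing $|x|$ shows that the sets
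$$\mathbf L_{t,s}=\{(x,y)\mapsto(0,y+cx):|c|\le\alpha_s\},\qquad s\prec t,$$
form a multidifferential of the flow. Take $W=\emptyset$, and use translations as point variations. Every sparse parameter leads back to the origin. So the hypotheses of Theorem 5.1 hold with $\mathcal R=\{y\le0\}$, $S=\{y\ge x^2\}$, $C=\{y\ge0\}$ and $q=1$.

Each adjoint vector has the form $\zeta(i)=(-c_i,-1)$, so $\delta(i)=(\alpha_i+|c_i|)/2$. In (2.3) we have $\|B_i\|\le2\alpha_i$, and each time is an endpoint of at most two nondegenerate intervals. This gives the upper bound in
$$2(\alpha_1+\dots+\alpha_k)\le\Omega(k)\le4(\alpha_1+\dots+\alpha_k),$$
and selections with alternating signs give the lower bound. It follows that every multiplier satisfies
$$\delta(1)+\dots+\delta(k)\ge\Omega(k)/8\qquad\text{for all }k .$$
Up to a constant factor, every concave nondecreasing function vanishing at $0$ has the form $k\mapsto\alpha_1+\dots+\alpha_k$. This proves (III). The same construction on $T=[0,1]$, with $\alpha_s\equiv1$, forces a defect of at least $1/2$ at every $t<1$. So the countability assertion in (II) can fail when $\Omega$ grows linearly.

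Finally, the set $E$ cannot be omitted from Theorem 5.1. Take the identity flow on $\mathbb R^d$, and at each of $d-1$ times let $U_t$ be the standard basis. Let $\mathcal R$ be the boundary of the positive orthant, and let $S=C$ be the ray through $(1,\dots,1)$. Then $\Omega=0$, while every unit covector that is nonpositive on $C$ has a negative coordinate, and hence a positive defect at all $d-1$ times.
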